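# Third-Order Wasserstein Convergence of a Low-Cost ULMC Method beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Wang and Yang showed that underdamped Langevin Monte Carlo (ULMC) with one gradient and two Gaussians per iteration attains a uniform-in-time $\mathcal W_1$-error $\mathcal O(d^{1/2}h^{3/2})$. They assume a Lipschitz gradient, strong convexity at infinity and large friction. We double this order, up to logarithms, at the same cost per iteration. A UBU scheme whose gradient is evaluated at a shifted and randomly perturbed point has uniform-in-time $\mathcal W_2$-error $\mathcal O(d^{1/2}h^3\log^6(1/h))$. This requires only a Lipschitz gradient and a log-Sobolev inequality, and it holds for every friction. The mixing time drops from $\widetilde{\mathcal O}(d^{1/3}\epsilon^{-2/3})$ to $\widetilde{\mathcal O}(d^{1/6}\epsilon^{-1/3})$, with polynomial dependence on the log-Sobolev constant. A Gaussian example shows that the powers of $d$ and $h$ are exact for the scheme.

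## 1 Introduction

Many computations in Bayesian statistics and molecular simulation require samples from a law $\pi_0(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$ with $d$ large. ULMC methods produce them by discretizing the underdamped Langevin dynamics (ULD)

$$
\mathrm dX_t=V_t\,\mathrm dt,\qquad \mathrm dV_t=-\gamma V_t\,\mathrm dt-\nabla U(X_t)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dW_t. \tag{1.1}
$$

The invariant law is $\pi=\pi_0\otimes\mathcal N$, where $\mathcal N$ is the standard Gaussian law. We take $\nabla U$ to be $1$-Lipschitz. A Lipschitz constant $L$ and a gradient coefficient $\alpha$, as in [16], are removed by the rescaling $(x,v,t)\mapsto(\sqrt Lx,v/\sqrt\alpha,\sqrt{\alpha L}\,t)$.

For strongly convex $U$ and stepsize $h$, the exponential Euler method has $\mathcal W_2$-error $\mathcal O(d^{1/2}h)$ [7], and the randomized midpoint method (RMM) has error $\mathcal O(d^{1/2}h^{3/2})$ [22]. The UBU splitting has order two if the Hessian is also Lipschitz [20]. Chen, Chewi, Lu and Zhang [5] obtained the mixing time $\widetilde{\mathcal O}(d^{1/4}\epsilon^{-1/2})$ for a two-gradient midpoint method without a Lipschitz Hessian. They also showed that this is sharp, and that RMM and the Poisson midpoint method [23] need at least about $d^{1/3}\epsilon^{-1/3}$ steps.

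Without convexity, Schuh and Whalley [21] proved $\mathcal W_1$-bounds for UBU, and Altschuler, Chewi and Zhang [1] treated a double midpoint method (DRMM). Our starting point is the work of Lyu, Wang and Yang [16], whose low-cost schemes use one gradient and two Gaussians per step. Under strong convexity at infinity and a lower bound on $\gamma$, they prove two $\mathcal W_1$-bounds [16, Theorems 5.4 and 5.5]. The randomized schemes (LC-RIs) have error $\mathcal O(d^{1/2}h^{3/2})$. Given a Lipschitz Hessian, the UBU-type schemes (LC-UBUIs) have error $\mathcal O(dh^2)$.

More elaborate samplers are faster. Smoothed Picard HMC [4] targets a Gaussian convolution of $\pi_0$ and reaches $\widetilde{\mathcal O}(d^{1/6}\epsilon^{-1/3})$ for strongly convex $U$. It uses polylogarithmically many gradients per step and a final rejection step. Its extension to log-Sobolev targets goes through a recursive proximal wrapper. Other nested constructions give high-accuracy guarantees [6] and query counts subpolynomial in $d$ [17, 12]. These results leave two questions open for plain ULMC.

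**(Q1).** *Can one gradient and two Gaussians per iteration give an order above two when only $\nabla U$ is Lipschitz?*

**(Q2).** *Can such an order hold uniformly in time without log-concavity, in $\mathcal W_2$ and for every friction?*

We answer both with the following smoothed UBU scheme (S-UBU). Put $\psi(s)=e^{-\gamma s}$, $K(s)=(1-\psi(s))/\gamma$ and $t_n=nh$. For a smoothing radius $\sigma>0$, set $\theta=\sigma^2+h^2/12$ and

$$
\left\{\begin{aligned}
\bar Y_{n+1}&=\bar Y_n+K(h)\bar V_n+\sqrt{2\gamma}\int_{t_n}^{t_{n+1}}K(t_{n+1}-s)\,\mathrm dW_s,\\
\bar X_{n+1}&=\bar Y_{n+1}-\theta\,\nabla U(\bar X_n)+\sigma\zeta_{n+1},\\
\bar V_{n+1}&=\psi(h)\bar V_n-h\nabla U(\bar X_{n+1})+\sqrt{2\gamma}\int_{t_n}^{t_{n+1}}\psi(t_{n+1}-s)\,\mathrm dW_s .
\end{aligned}\right. \tag{1.2}
$$

Here $\bar X_0=\bar Y_0$, the $\zeta_n\sim\mathcal N$ are independent of each other and of all other inputs, and $\nabla U(\bar X_n)$ is reused from the previous step. The output is $\bar X_n$. For $\sigma$ of order $h\log^2(1/h)$, Theorem 5.1 shows that its long-time $\mathcal W_2$-error is $\widetilde{\mathcal O}(d^{1/2}h^3)$.

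The proof has three parts.

- We compare the scheme with a controlled ULD for the smoothed target, after a change of variables that absorbs the quadrature error.
- We bound the remaining one-step error in terms of the relative entropy of the controlled process.
- We use the log-Sobolev inequality to keep this entropy small for all time.

The contributions are as follows.

- **Order three at unchanged cost.** The rate $d^{1/2}h^{3/2}$ of [16] becomes $d^{1/2}h^3$ up to logarithms, with no extra smoothness. This also exceeds the order two proved in [5] under strong convexity.
- **Weaker assumptions and a stronger metric.** A log-Sobolev inequality replaces strong convexity at infinity, the friction is arbitrary, and $\mathcal W_2$ replaces $\mathcal W_1$.
- **An entropy framework for long-time errors.** It needs neither a Lyapunov function nor contractivity of the scheme, and its constants are polynomial in the log-Sobolev constant.

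These claims concern ULMC with bounded cost per step. We do not improve the dimension exponent of the nested samplers in [17, 12].

**Table 1.** ULMC methods with bounded cost per iteration. Mixing times omit logarithms.

| Algorithm | Regularity | Tail | Grad | Gauss | Metric | Mixing time |
|---|---|---|---|---|---|---|
| RMM [22] | G-L | SC | 2 | 3 | $\mathcal W_2$ | $d^{1/3}\epsilon^{-2/3}$ |
| Exponential midpoint [5] | G-L | SC | 2 | 3 | $\mathcal W_2$ | $d^{1/4}\epsilon^{-1/2}$ |
| DRMM [1] | G-L | LSI | 3 | 4 | TV | $d^{1/3}\epsilon^{-2/3}$ |
| LC-UBUIs [16] | G-L, H-L | SCI | 1 | 2 | $\mathcal W_1$ | $d^{1/2}\epsilon^{-1/2}$ |
| LC-RIs [16] | G-L | SCI | 1 | 2 | $\mathcal W_1$ | $d^{1/3}\epsilon^{-2/3}$ |
| **S-UBU** | G-L | LSI | 1 | 2 | $\mathcal W_2$ | $d^{1/6}\epsilon^{-1/3}$ |

*G-L, H-L: Lipschitz gradient, Lipschitz Hessian. SC: strong convexity. SCI: strong convexity at infinity. LSI: log-Sobolev inequality.*

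Several ingredients come from earlier work.

- Smoothing the target, estimating its score by one perturbed gradient, and bounding the derivatives of that score are ideas of [4].
- Conditioning the local error on the endpoint and removing its mean by a corrector appears in [5].
- The second-order effect of centered errors in $\mathcal W_2$ is exploited in [23, 19, 4, 5].
- Auxiliary controlled processes are used in [11, 1], and entropy estimates for controlled ULD appear in [15].

Section 2 describes the scheme and Section 3 develops the long-time framework. Section 4 states the one-step estimates, from which Section 5 derives the main results. Sections 6 and 7 prove those estimates. Section 8 gives the lower bound, and Section 9 concludes.

## 2 ULMC algorithms of order up to three

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|$ for the $L^2$-norm and $\mathcal L(\cdot)$ for a law. Relative entropy and relative Fisher information are denoted by $\mathcal H$ and $\mathcal I$. A law $\mu$ satisfies $\mathrm{LSI}(\kappa)$ if $\mathcal H(\cdot|\mu)\le\frac\kappa2\mathcal I(\cdot|\mu)$. Points of phase space are written $z=(y,v)$, and superscripts $y,v$ select components. Unless stated otherwise, the constants $C,c>0$ depend only on $\gamma$.

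We use the following standard facts.

**(F1)** [3, 18] $\mathrm{LSI}(\kappa)$ implies the Poincaré inequality with constant $\kappa$ and the inequality $\mathcal W_2^2(\cdot,\mu)\le2\kappa\mathcal H(\cdot|\mu)$. A $\kappa^{-1}$-strongly log-concave law satisfies $\mathrm{LSI}(\kappa)$. LSI constants add under convolution, and a product has the larger of the two constants.

**(F2)** [10] Wiener measure satisfies $\mathcal W_2^2\le2\mathcal H$ for the Cameron–Martin distance.

**(F3)** [18, 2] Let $\Pi\propto e^{-H}$ with $\nabla H$ Lipschitz, and let $\nu$ have finite second moment and finite entropy relative to $\Pi$. The overdamped Langevin flow $(\nu^s)$ for $\Pi$ started at $\nu$ satisfies
$$\int_0^s\mathcal I(\nu^r|\Pi)\,\mathrm dr=\mathcal H(\nu|\Pi)-\mathcal H(\nu^s|\Pi),\qquad \mathcal W_2^2(\nu,\nu^s)\le s\int_0^s\mathcal I(\nu^r|\Pi)\,\mathrm dr .$$

**(F4)** [14] For a progressive process $u$, the law of $W+\int u\,\mathrm dt$ has entropy at most $\frac12\int\|u_t\|^2\mathrm dt$ relative to Wiener measure.

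**(F5)** [2, Theorem 8.2.1] Let $\mu$ be a law on $\mathbb R^N$ and let $J\in L^2(\mu;\mathbb R^N)$ satisfy $\int\nabla\varphi\cdot J\,\mathrm d\mu=0$ for all $\varphi\in C_c^\infty$. Then there is a random absolutely continuous solution of $\dot x_t=J(x_t)$ with $x_t\sim\mu$ for all $t\in[0,1]$.

### 2.2 The existing UBU algorithm

Let the following matrices act blockwise on $\mathbb R^d\times\mathbb R^d$:
$$A_h=\begin{pmatrix}1&K(h)\\0&\psi(h)\end{pmatrix},\qquad k(s)=\begin{pmatrix}K(s)\\ \psi(s)\end{pmatrix},\qquad\text{so that } A_hk(s)=k(s+h).$$
Put $\bar Z_n=(\bar Y_n,\bar V_n)$ and $\xi_{n+1}=\sqrt{2\gamma}\int_{t_n}^{t_{n+1}}k(t_{n+1}-s)\,\mathrm dW_s$. The first and third lines of (1.2) read
$$\bar Z_{n+1}=A_h\bar Z_n+\xi_{n+1}-hk(0)\nabla U(\bar X_{n+1}). \tag{2.1}$$
With the choice $\bar X_{n+1}=\bar Y_{n+1}$, this is UBU observed just after each gradient step.

### 2.3 A new low-cost algorithm

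S-UBU changes only the evaluation point. The terms $-\sigma^2\nabla U(\bar X_n)+\sigma\zeta_{n+1}$ approximately undo a Gaussian convolution. The shift $-\frac{h^2}{12}\nabla U(\bar X_n)$ is that of the simplified Takahashi–Imada method [13], computed here from the stored gradient.

**Lemma 2.1 (Cost).** *The sequence $(\bar X_n)$ can be generated exactly in law with one new gradient and two standard Gaussian vectors per iteration.*

**Proof.** We have $\bar Y_1=\bar Y_0+K(h)\bar V_0+N_0$ with $N_0=\xi_1^y$. For $n\ge1$, eliminating the velocity gives
$$\bar Y_{n+1}=\bar Y_n+\psi(h)(\bar Y_n-\bar Y_{n-1})-hK(h)\nabla U(\bar X_n)+N_n,$$
where $N_n=\xi^y_{n+1}+K(h)\xi^v_n-\psi(h)\xi^y_n$. The $d$ coordinates of $(N_n)$ are independent Gaussian sequences with a common tridiagonal, positive definite covariance. Its Cholesky factor is bidiagonal and is computed by a scalar recursion. Hence each $N_n$ needs one new Gaussian vector. The second vector is $\zeta_{n+1}$. ∎

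## 3 An entropy framework for uniform-in-time error analysis

Let $g=\nabla U_*$ be $2$-Lipschitz, and suppose that $\Pi\propto e^{-U_*(y)-|v|^2/2}$ satisfies $\mathrm{LSI}(2\kappa)$ with $\kappa\ge1$. A *controlled ULD* is a solution $Z=(Y,V)$ of
$$\mathrm dY_t=V_t\,\mathrm dt,\qquad \mathrm dV_t=(-\gamma V_t-g(Y_t)+u_t)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dW_t, \tag{3.1}$$
where $u$ is progressive and $\int_0^t\|u_s\|^2\mathrm ds<\infty$ for all $t$. The filtration may carry extra randomness, provided that $W$ remains a Brownian motion.

Write $\nu_t=\mathcal L(Z_t)$. Let $\mathcal H_{[s,t]}$ be the entropy of the path law on $[s,t]$ relative to the stationary uncontrolled path law. The chain rule, data processing and (F4) give
$$\sup_{r\in[s,t]}\mathcal H(\nu_r|\Pi)\le\mathcal H_{[s,t]}\le\mathcal H(\nu_s|\Pi)+\frac1{4\gamma}\int_s^t\|u_r\|^2\mathrm dr. \tag{3.2}$$

**Lemma 3.1 (Entropy stability).** *If $Z_0\sim\Pi$, then for some $c_1=c_1(\gamma)\in(0,1]$,*
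$$\mathcal H(\nu_t|\Pi)\le C\int_0^te^{-c_1(t-s)/\kappa}\|u_s\|^2\,\mathrm ds .$$

**Proof.** Fix $t$ and a law $\nu'$ with finite second moment. At time $t$, draw $Z_t'\sim\nu'$ optimally coupled with $Z_t$. Let $p$ be the cubic polynomial with $(p,\dot p)(t)=Z'_t-Z_t$ and $(p,\dot p)(t+1)=0$. On $[t,t+1]$ the process $Z'=Z+(p,\dot p)$ solves (3.1) with control
$$u'=u+\ddot p+\gamma\dot p+g(Y+p)-g(Y).$$
We have $|u'-u|\le C|Z'_t-Z_t|$ and $Z'_{t+1}=Z_{t+1}$. Applying (3.2) to $Z'$ yields
$$\mathcal H(\nu_{t+1}|\Pi)\le\mathcal H(\nu'|\Pi)+C_1\mathcal W_2^2(\nu_t,\nu')+\frac1{2\gamma}\int_t^{t+1}\|u_r\|^2\mathrm dr. \tag{3.3}$$

Take for $\nu'$ the flow of (F3), started at $\nu_t$ and run for time $s=1/(2C_1)$. Then
$$C_1\mathcal W_2^2(\nu_t,\nu')\le\tfrac12\big(\mathcal H(\nu_t|\Pi)-\mathcal H(\nu'|\Pi)\big),\qquad\mathcal H(\nu'|\Pi)\le e^{-s/\kappa}\mathcal H(\nu_t|\Pi),$$
the latter by the LSI. So the first two terms on the right of (3.3) sum to at most
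$$\tfrac12(1+e^{-s/\kappa})\mathcal H(\nu_t|\Pi)\le e^{-c_1/\kappa}\mathcal H(\nu_t|\Pi).$$
Iterate back to a time in $[0,1)$ and use (3.2) there. ∎

*Remark.* With $u=0$, the same proof and the choice $\nu'=\Pi$ in (3.3) recover the known exponential convergence of ULD to equilibrium in $\mathcal W_2$ (cf. [24, 11]). Together with Lemma 5.1 below and [16, Theorem 3.1], this already gives the bounds of [16] in $\mathcal W_2$ for every friction. It does not change their rates.

In the next condition, $D_n$ will be the distance between the scheme and the controlled process. The quantity $R_n$ will measure the error caused by reusing a gradient.

**Condition 3.1 (One-step bounds).** There are numbers $h,\sigma\in(0,1)$, $\varepsilon>0$ and $M\ge1$, a controlled ULD with $Z_0\sim\Pi$, and nonnegative sequences $(D_n),(R_n)$ with $R_0=0$, such that the following holds. With
$$\mathcal H_n=\mathcal H_{[t_n,t_{n+1}]},\qquad\mathcal E_n=\varepsilon+\sigma\sqrt{\mathcal H_n},$$
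we have for all $n\ge0$
$$\begin{aligned}
\|u_t\|&\le MD_n\qquad(t_n\le t<t_{n+1}),\\
D_{n+1}&\le(1-h/3)D_n+Mh(R_n+\mathcal E_n),\\
R_{n+1}&\le\sigma(D_n+R_n)+M\mathcal E_n .
\end{aligned} \tag{3.4}$$

**Theorem 3.1.** *There are $C,c>0$, depending only on $\gamma$ and $M$, such that Condition 3.1 and $\sigma\sqrt\kappa\le c$ imply*
$$D_n+R_n+\sqrt{\mathcal H_n/\kappa}\le C\big(\varepsilon+D_0e^{-cnh/\kappa}\big),\qquad n\ge0 .$$

**Proof.** Put $\lambda=c_1/(4\kappa)$ and $S_n=A\varepsilon+D_0e^{-\lambda t_n}$, with $A$ chosen below. Then $S_{n+1}\ge(1-h/4)S_n$, and $S_j\le e^{\lambda(t_n-t_j)}S_n$ for $j\le n$.

We show by induction that $D_j\le S_j$ and $R_j\le S_j/(24M)$. This is true for $j=0$. If it holds for all $j\le n$, then Lemma 3.1 and (3.2) give
$$\mathcal H_n\le Ch\sum_{j\le n}e^{-4\lambda(t_n-t_j)}S_j^2\le C\kappa S_n^2,$$
where $C$ does not depend on $A$. Hence $\mathcal E_n\le\eta S_n$ with $\eta=A^{-1}+C\sigma\sqrt\kappa$. Choose $A$ large and $c$ small so that $2\sigma+M\eta\le1/(48M)$. Then (3.4) yields
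$$D_{n+1}\le\big(1-\tfrac h3+\tfrac h{24}+\tfrac h{48}\big)S_n\le S_{n+1},\qquad R_{n+1}\le\frac{S_n}{48M}\le\frac{S_{n+1}}{24M}.$$
This closes the induction, and the bound on $\mathcal H_n$ was obtained along the way. ∎

## 4 A smoothed formulation with one-step error estimates

**Assumption 4.1 (Gradient Lipschitz).** $U\in C^1(\mathbb R^d)$ and $\nabla U$ is $1$-Lipschitz.

**Assumption 4.2 (Log-Sobolev inequality).** $\pi_0$ satisfies $\mathrm{LSI}(\kappa)$ for some $\kappa\ge1$.

From now on both assumptions are in force, together with
$$h\le e^{-1},\qquad C_0\,h\log^2(1/h)\le\sigma\le c_0\kappa^{-1/2}. \tag{4.1}$$
Here $C_0=2\cdot10^4$, and $c_0=c_0(\gamma)\le\min\{1/2,1/\gamma\}$ is sufficiently small. In the analysis we use
$$m=\lceil2\log(1/h)\rceil,\qquad\ell=2mh,\qquad\rho=\sqrt{h\sigma}.$$
By (4.1), $m\ge3$, $\sigma\ge2000\,m^2h$ and $h\le\ell\le\rho\le\sigma$.

### 4.1 The smoothed target

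Call a law $\mu\propto e^{f}\pi_0$ *admissible* if $f$ is bounded and $U-f+|x|^2/(4\sigma^2)$ is convex. In particular, $\pi_0$ is admissible. For admissible $\mu$ define
$$\mu_\sigma=\mu*\mathcal N(0,\sigma^2I),\qquad g_\mu=-\nabla\log\mu_\sigma,\qquad\mu^y(\mathrm dx)\propto e^{-|x-y|^2/(2\sigma^2)}\mu(\mathrm dx).$$
By (F1), each $\mu^y$ satisfies $\mathrm{LSI}(2\sigma^2)$. Differentiating the convolution gives
$$\int x\,\mu^y(\mathrm dx)=y-\sigma^2g_\mu(y). \tag{4.2}$$

Put $\Pi_\mu=\mu_\sigma\otimes\mathcal N$. For $\mu=\pi_0$ we simply write $g$ and $\Pi$. Integration by parts gives $g(y)=\pi_0^y(\nabla U)$, and $\Pi$ satisfies $\mathrm{LSI}(2\kappa)$ by (F1). Finally, set
$$T(y,\zeta)=y-\sigma^2g(y)+\sigma\zeta .$$
The next lemma adapts [4, Lemmas 4.1–4.3] to non-convex potentials.

**Lemma 4.1 (Smoothing estimates).**

1. *For admissible $\mu$, Lipschitz $f:\mathbb R^d\to\mathbb R$ and $j\ge1$, we have $\sigma^j|\nabla_y^j\mu^y(f)|\le j!\,2^j\sigma\operatorname{Lip}(f)$.*
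2. *The map $g$ is $2$-Lipschitz, $\|g\|_{L^2(\Pi)}^2\le2d$, and $|g(y)-\nabla U(y)|\le\sigma^2|g(y)|+\sigma\sqrt{2d}$.*
3. *For $\zeta\sim\mathcal N$, we have $\mathcal W_2(\mathcal L(T(y,\zeta)),\pi_0^y)\le\sigma^3\sqrt{2d}$. Hence $\beta(y):=g(y)-\mathbb E\nabla U(T(y,\zeta))$ satisfies $|\beta|\le\sigma^3\sqrt{2d}$.*

**Proof.** Write $\mu^{y+\sigma\vartheta}=e_\vartheta\,\mu^y$, where $e_\vartheta(x)\propto\exp(\langle\vartheta,x\rangle/\sigma)$, and put $Q_j=\nabla_\vartheta^je_\vartheta|_{\vartheta=0}$. For $j\ge1$,
$$\mu^y(Q_j)=0,\qquad\sigma^j\nabla^j_y\mu^y(f)=\mu^y(fQ_j).$$
Let $S$ be a symmetric $j$-tensor with slices $S_i$. Since $\partial_{x_i}e_\vartheta=\vartheta_ie_\vartheta/\sigma$, we have $\partial_{x_i}\langle S,Q_j\rangle=j\sigma^{-1}\langle S_i,Q_{j-1}\rangle$. The Poincaré inequality and induction give, in $L^2(\mu^y)$,
$$\|\langle S,Q_j\rangle\|^2\le2j^2\sum_i\|\langle S_i,Q_{j-1}\rangle\|^2\le2^j(j!)^2|S|^2 .$$
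Also $\operatorname{Var}_{\mu^y}f\le2\sigma^2\operatorname{Lip}(f)^2$, so Cauchy–Schwarz proves part 1.

The case $j=1$, $f=\langle e,\nabla U\rangle$ shows that $g$ is $2$-Lipschitz. Hence $\Pi(|g|^2)=\Pi(\operatorname{div}g)\le2d$. The last claim of part 2 follows from $|g(y)-\nabla U(y)|\le\pi_0^y(|x-y|)$, (4.2) and the Poincaré inequality.

The Fisher information of $\pi_0^y$ relative to the Gaussian law $\mathcal L(T(y,\zeta))$ equals $\pi_0^y(|\nabla U-g(y)|^2)\le2\sigma^2d$. For this Gaussian, (F1) gives $\mathcal W_2^2\le\sigma^4\mathcal I$. This proves part 3. ∎

Section 3 therefore applies to this $g$ and $\Pi$.

### 4.2 A corrector and the one-step estimates

The scheme replaces time integrals by sums over the grid. The difference is described by the signed measure
$$\omega(\mathrm ds)=\mathrm ds-h\sum_{j\ge0}\delta_{jh}(\mathrm ds)\quad\text{on }[0,\infty).$$
Let $b$ be the convolution of $2m$ probability densities on $[0,h]$, of which $m$ are uniform and $m$ are proportional to $e^{\gamma s}$. This exponential B-spline is continuous and supported in $[0,\ell]$. Put $w(s)=h\sum_{j\ge1}b(s+jh)$.

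**Lemma 4.2 (Quadrature identities).** *We have $\int b\,\mathrm d|\omega|=2$, $0\le w\le1$, and $w=0$ on $[\ell-h,\infty)$. For every polynomial $p$ of degree below $m$ and every continuous $f$,*
$$\int b\,p\,\mathrm d\omega=0,\qquad\int b\,p\,k\,\mathrm d\omega=0, \tag{4.3}$$
$$\int w(s)f(s+h)\,\omega(\mathrm ds)+\int_{[0,h)}f\,\mathrm d\omega=\int wf\,\mathrm d\omega+h\int bf\,\mathrm d\omega. \tag{4.4}$$
*Moreover, $\big|\int wK\,\mathrm d\omega-h^2/12\big|\le C\ell^3$.*

**Proof.** Up to constants, both $b$ and $\psi b$ have $m$ uniform convolution factors. Their Fourier transforms therefore vanish to order $m$ at every nonzero multiple of $2\pi/h$. For $f=bp$ or $f=\psi bp$, the continuous periodic function $h\sum_{j\in\mathbb Z}f(s+jh)$ thus has no nonconstant Fourier mode, and equals $\int f$.

This proves (4.3) and $h\sum_{j\in\mathbb Z}b(s+jh)=1$. The claims on $b$ and $w$ follow, and also $w=1$ on $(-\infty,0]$. The left side of (4.4) is then $\int w(s-h)f(s)\,\omega(\mathrm ds)$, and $w(s-h)=w(s)+hb(s)$.

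Taking $f(s)=s(s-h)/(2h)$ in (4.4) gives $\int w(s)s\,\omega(\mathrm ds)=h^2/12$. The last claim follows from $|K(s)-s|\le\gamma s^2/2$. ∎

The time reversal of the stationary uncontrolled process (3.1) solves
$$\mathrm d\hat Y_s=-\hat V_s\,\mathrm ds,\qquad\mathrm d\hat V_s=(g(\hat Y_s)-\gamma\hat V_s)\,\mathrm ds+\sqrt{2\gamma}\,\mathrm dB_s, \tag{4.5}$$
where $B$ is a Brownian motion. Denote the solution started at $z$ by $\hat Z_s(z,B)$ and the semigroup by $P_s$. Define the corrector $\Lambda$, the change of variables $\chi$ and the quadrature defect $r$ by
$$\Lambda=\int w(s)k(s)P_sg\;\omega(\mathrm ds),\qquad\chi=\mathrm{id}+\Lambda,\qquad r=\int b(s)k(s)P_sg\;\omega(\mathrm ds).$$
Identity (4.4) with $f(s)=k(s)P_sg(z)$ becomes
$$A_hP_h\Lambda+\int_{[0,h)}k(s)P_sg\;\omega(\mathrm ds)=\Lambda+hr. \tag{4.6}$$

We record some elementary bounds. Write $\delta$ for the difference between the values of a quantity at two inputs, and measure $\delta B$ in the Cameron–Martin norm. We have
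$$\hat Y_s=y-K(s)v-\int_0^sK(s-t)\big(g(\hat Y_t)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t\big) \tag{4.7}$$
and a similar formula for $\hat V_s$. Since $K(s)\le s$, these give for $s\le\ell$
$$\begin{gathered}
|\delta\hat Y_s|\le2(|\delta y|+\ell|\delta v|+\ell|\delta B|),\qquad|\delta\hat V_s|\le C(|\delta y|+|\delta v|+|\delta B|),\\
|P_sg(z)-g(y)|\le C\ell\big(|v|+|g(y)|+\sqrt d\big).
\end{gathered} \tag{4.8}$$
As $|k|\le\sqrt2$ on $[0,\ell]$ and $\int w\,\mathrm d|\omega|\le2\ell$, it follows that
$$|\delta r|\le12(|\delta y|+\ell|\delta v|),\qquad\ell^{-1}|\delta\Lambda^y|+|\delta\Lambda^v|\le C\ell(|\delta y|+\ell|\delta v|). \tag{4.9}$$

The first proposition bounds the defect away from equilibrium. The small factor $\sigma$ in front of the entropy is what Theorem 3.1 requires, and it does not follow from (4.9).

**Proposition 4.1 (Quadrature defect).** *For every law $\nu$ on $\mathbb R^{2d}$,*
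$$\|r\|_{L^2(\nu)}\le C\big(\sigma^3\sqrt d+\sigma\sqrt{\mathcal H(\nu|\Pi)}\big).$$

**Proposition 4.2 (Centered perturbations).** *Let $\eta=(B,\zeta)$ consist of a Brownian path on $[0,h]$ and an independent standard Gaussian vector. Let $G(z,\eta)\in\mathbb R^{2d}$ be continuous, and square integrable with mean zero for each $z$. Suppose that*
$$\rho^{-1}|\delta G^y|+|\delta G^v|\le C\rho\,(|\delta y|+\rho|\delta v|+\rho|\delta\eta|). \tag{4.10}$$
*If $Z\sim\nu$ is independent of $\eta$, then $\rho^{-1}\|G^y(Z,\eta)\|+\|G^v(Z,\eta)\|\le C\rho^2\sqrt d$ and*
$$\mathcal W_2\big(\mathcal L(Z+G(Z,\eta)),\nu\big)\le C\big(\rho^4\sqrt d+\rho^2\sqrt{\mathcal H(\nu|\Pi)}\big).$$

Let $\mathcal W_*$ be the quadratic Wasserstein distance for the norm $|z|_*^2=|y|^2+|y+v|^2$. For a controlled ULD and the iterates of (1.2), set
$$D_n=\mathcal W_*\big(\mathcal L(\bar Z_n),\mathcal L(\chi(Z_{t_n}))\big),\qquad R_n=\sigma^2\|\bar X_n-\bar Y_n\| .$$

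**Proposition 4.3 (One-step estimates for S-UBU).** *Let $\|\bar Z_0\|<\infty$. There is a controlled ULD for which Condition 3.1 holds with $\varepsilon=\sigma^3\sqrt d$ and $M=M(\gamma)$. Moreover,*
$$\mathcal W_2(\mathcal L(\bar X_{n+1}),\pi_0)\le C\big(D_n+R_n+\sigma^3\sqrt d+\sqrt{\kappa\mathcal H_n}\big). \tag{4.11}$$

The three propositions are proved in Sections 6 and 7.

## 5 Main results: non-asymptotic error bounds beyond log-concavity

### 5.1 Error bounds under a log-Sobolev inequality

**Theorem 5.1 (Non-asymptotic error bound of S-UBU).** *Let $\gamma>0$ be arbitrary, and let Assumptions 4.1, 4.2 and condition (4.1) hold. Start (1.2) from $(\bar Y_0,\bar V_0)\sim\nu$ with finite second moment. Then, for all $n\ge1$,*
$$\mathcal W_2(\mathcal L(\bar X_n),\pi_0)\le C\kappa\sqrt d\,\sigma^3+C\kappa\,e^{-cnh/\kappa}\big(\mathcal W_2(\nu,\pi)+\sigma\sqrt d\big),$$
*where $C,c>0$ depend only on $\gamma$. For $\sigma=C_0h\log^2(1/h)$, the first term is $\mathcal O(\kappa\,d^{1/2}h^3\log^6(1/h))$.*

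**Proof.** We have $\mathcal W_2(\pi,\Pi)\le\sigma\sqrt d$. Since $P_s$ is a contraction on $L^2(\Pi)$, also $\|\Lambda\|_{L^2(\Pi)}\le C\ell\sqrt d$. Hence $D_0\le C(\mathcal W_2(\nu,\pi)+\sigma\sqrt d)$. By Proposition 4.3 and (4.1), Theorem 3.1 applies. Insert its conclusion into (4.11). ∎

The variable $\bar V_n$ is internal to the scheme. Because $\pi$ is a product, pairing $\bar X_n$ with an independent standard Gaussian gives a phase-space sample with the same bound.

**Corollary 5.1 (Mixing time).** *Under Assumptions 4.1 and 4.2, S-UBU reaches $\mathcal W_2$-accuracy $\epsilon>0$, and keeps it thereafter, within*
$$\widetilde{\mathcal O}\big(\kappa^{3/2}+\kappa^{4/3}d^{1/6}\epsilon^{-1/3}\big)$$
*iterations. The notation hides logarithms of $\kappa$, $d$, $1/\epsilon$ and $\mathcal W_2(\nu,\pi)$.*

**Proof.** Take $\sigma=c\min\{\kappa^{-1/2},(\epsilon/(\kappa\sqrt d))^{1/3}\}$, and choose $h\le e^{-2}$ with $C_0h\log^2(1/h)=\sigma$. The first term in Theorem 5.1 is then at most $\epsilon/2$. So is the second once $n\ge\widetilde{\mathcal O}(\kappa/h)$. ∎

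For the scaled tolerance $\epsilon\sqrt\kappa$ used in [4], the count is $\widetilde{\mathcal O}(\kappa^{3/2}+\kappa^{7/6}d^{1/6}\epsilon^{-1/3})$. Under strong convexity, [4, Theorem 1.1] has the same second term and $\kappa^2$ as its first term.

### 5.2 Error bounds under strong convexity at infinity

The non-convex setting of [16] assumes that, for some $a,R>0$,
$$\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge a|x-y|^2\qquad\text{whenever }|x-y|\ge R. \tag{5.1}$$
Standard arguments show that this is a special case of ours.

**Lemma 5.1.** *Assumption 4.1 and (5.1) imply Assumption 4.2, with $\kappa$ depending only on $a$ and $R$.*

**Proof.** Integration along a segment gives
$$\mathcal D(x,y):=U(y)-U(x)-\langle\nabla U(x),y-x\rangle\ge\tfrac a2|x-y|^2-\tfrac12(1+a)R^2 .$$
Let $S$ be the optimal map from a smooth compactly supported law $\mu$ to $\pi_0$. The transport inequality of [8] and Young's inequality give
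$$\mathcal H(\mu|\pi_0)\le\int\Big(\big\langle\nabla\log\tfrac{\mathrm d\mu}{\mathrm d\pi_0},x-S(x)\big\rangle-\mathcal D(x,S(x))\Big)\mathrm d\mu\le\frac{\mathcal I(\mu|\pi_0)}{2a}+\frac{(1+a)R^2}2 .$$
This is a defective LSI. Reflection coupling [9] gives the overdamped dynamics a $\mathcal W_1$-convergence rate, and hence a spectral gap, bounded below in terms of $a$ and $R$. A defective LSI and a spectral gap imply an LSI whose constant depends only on theirs [3, Proposition 5.1.3]. ∎

**Corollary 5.2.** *Let Assumption 4.1 and (5.1) hold, and suppose that $|\nabla U(0)|^2+\|\bar Z_0\|^2\le L_0d$. For every $\gamma>0$ there are $C,c,h_0>0$, depending only on $\gamma,a,R,L_0$, with the following property. For $h\le h_0$, $\sigma=C_0h\log^2(1/h)$ and $n\ge1$,*
$$\mathcal W_2(\mathcal L(\bar X_n),\pi_0)\le Cd^{1/2}h^3\log^6(1/h)+Cd^{1/2}e^{-cnh}.$$

**Proof.** The assumptions give $\langle x,\nabla U(x)\rangle\ge\frac a2|x|^2-Cd$. Since $\pi_0(\langle x,\nabla U\rangle)=d$, we get $\mathcal W_2(\nu,\pi)\le C\sqrt d$. Apply Lemma 5.1 and Theorem 5.1. ∎

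## 6 Proof of Proposition 4.1: the quadrature defect

The proof has three steps.

- We bound the time derivatives of the smoothed force along the stationary dynamics of any admissible law.
- The vanishing moments (4.3) then make $r$ small under all these laws.
- A suitable admissible tilt turns this into an exponential moment bound.

For admissible $\mu$, let $\mathcal A_\mu$ and $P_s^\mu$ be the generator and semigroup of (4.5) with $g$ replaced by $g_\mu$. This semigroup preserves $\Pi_\mu$.

**Lemma 6.1.** *For admissible $\mu$, we have $\|\mathcal A_\mu^mg\|_{L^2(\Pi_\mu)}\le(128m^2/\sigma)^m\sigma\sqrt d$.*

**Proof.** Use the variables $(q,v)$ with $q=y/\sigma$, and write $\Pi_\mu\propto e^{-H(q,v)}$. In this proof $\nabla$ acts on $(q,v)$ and norms are taken in $L^2(\Pi_\mu)$. By (4.2), $\nabla_qH=q-\mu^{\sigma q}(x)/\sigma$. Thus $\nabla_q^2H=I-\sigma^{-2}\operatorname{Cov}(\mu^{\sigma q})$ lies between $-I$ and $I$. Together with Lemma 4.1, this gives for all $j\ge1$ and all vectors $e$
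$$|\nabla^j\langle e,\nabla H\rangle|\le j!\,2^j|e|,\qquad|\nabla^jg|\le j!\,2^j\sigma\sqrt d. \tag{6.1}$$
All functions below therefore have polynomial growth, while $\Pi_\mu$ has moments of every order.

For a vector field $J$, put $\nabla^*J=\nabla H\cdot J-\operatorname{div}J$. Integration by parts gives
$$\|\nabla^*J\|^2=\Pi_\mu\Big(\langle J,\nabla^2H\,J\rangle+\sum_{i,j}\partial_iJ_j\,\partial_jJ_i\Big)\le\|J\|^2+\|\nabla J\|^2 .$$
The Leibniz rule and (6.1) then imply
$$\|\nabla^j\nabla^*J\|\le\|\nabla^{j+1}J\|+\|\nabla^jJ\|+\sum_{i=1}^j\binom ji\,i!\,2^i\,\|\nabla^{j-i}J\|. \tag{6.2}$$

Now $\sigma\mathcal A_\mu f=\nabla^*J$ with $J=(\nabla_vf,\,-\nabla_qf-\gamma\sigma\nabla_vf)$, and $|\nabla^iJ|\le2|\nabla^{i+1}f|$. The same holds for vector-valued $f$, with squares summed over components. Put $N_j(f)=\|\nabla^jf\|/(j!\,4^j)$. Then (6.2) gives, for $j\ge0$,
$$\begin{aligned}N_j(\sigma\mathcal A_\mu f)&\le2\big[16(j+2)(j+1)+4(j+1)+4j\big]\max_{1\le i\le j+2}N_i(f)\\&\le32(j+2)^2\max_{1\le i\le j+2}N_i(f).\end{aligned}$$
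Apply this $m$ times, starting from $j=0$, so that $j+2\le2m$ throughout. Finally, $N_i(g)\le\sigma\sqrt d$ for $i\ge1$ by (6.1). ∎

**Lemma 6.2.** *For admissible $\mu$, we have $\|r\|_{L^2(\Pi_\mu)}\le3\sigma^3\sqrt d+12h\sqrt{\mathcal H(\mu|\pi_0)}$.*

**Proof.** Let $r_\mu=\int b(s)k(s)P_s^\mu g\;\omega(\mathrm ds)$. By Dynkin's formula, for $s\le\ell$,
$$\Big\|P^\mu_sg-\sum_{j<m}\frac{s^j}{j!}\mathcal A_\mu^jg\Big\|_{L^2(\Pi_\mu)}\le\frac{\ell^m}{m!}\|\mathcal A_\mu^mg\|_{L^2(\Pi_\mu)} .$$
The polynomial contributes nothing to $r_\mu$, by (4.3). Since $\ell^m/m!\le(2eh)^m$ and $256e^2<2000$, Lemma 6.1 yields
$$\|r_\mu\|_{L^2(\Pi_\mu)}\le3\Big(\frac{256e\,m^2h}{\sigma}\Big)^m\sigma\sqrt d\le3e^{-m}\sigma\sqrt d\le3\sigma^3\sqrt d .$$

It remains to compare $r$ with $r_\mu$. By (4.2) and (F1),
$$|g(y)-g_\mu(y)|\le\sigma^{-2}\mathcal W_2(\mu^y,\pi_0^y)\le2\sigma^{-1}\sqrt{\mathcal H(\mu^y|\pi_0^y)} .$$
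The chain rule gives $\int\mathcal H(\mu^y|\pi_0^y)\,\mu_\sigma(\mathrm dy)\le\mathcal H(\mu|\pi_0)$. Therefore $\|g-g_\mu\|_{L^2(\mu_\sigma)}\le2\sigma^{-1}\sqrt{\mathcal H(\mu|\pi_0)}$.

Run (4.5) with the forces $g$ and $g_\mu$, using the same noise and the same initial point of law $\Pi_\mu$. The second process is stationary. By (4.7), the two positions differ in $L^2$ by at most $\ell^2\|g-g_\mu\|_{L^2(\mu_\sigma)}$ up to time $\ell$. Since $\ell^2\le h\sigma$, this gives
$$\|P_sg-P_s^\mu g\|_{L^2(\Pi_\mu)}\le4h\sqrt{\mathcal H(\mu|\pi_0)} .$$
Integrate against $b\,|k|\,\mathrm d|\omega|$, whose mass is at most $3$. ∎

**Proof of Proposition 4.1.** Put $\Phi(x)=\|r(x+\sigma\zeta,v)\|$, where $\zeta,v\sim\mathcal N$ are independent. By (4.9), $\Phi$ is $12$-Lipschitz. Also $\mu(\Phi^2)=\|r\|^2_{L^2(\Pi_\mu)}$. For $N>0$, define
$$\Psi(x)=\inf_{x'}\big\{(\Phi(x')\wedge N)^2+144|x-x'|^2\big\}.$$
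Then $\frac12(\Phi\wedge N)^2\le\Psi\le(\Phi\wedge N)^2$, and $\Psi-144|x|^2$ is concave.

Let $\tau=1/(1152\sigma^2)$. Since $\frac12+144\tau\le1/(4\sigma^2)$, the law $\mu\propto e^{\tau\Psi}\pi_0$ is admissible. Moreover,
$$0\le\mathcal H(\mu|\pi_0)=\tau\mu(\Psi)-\log\pi_0(e^{\tau\Psi})\le\tau\mu(\Psi). \tag{6.3}$$
Lemma 6.2 now gives
$$\mu(\Psi)\le18\sigma^6d+288h^2\tau\,\mu(\Psi)\le18\sigma^6d+\tfrac14\mu(\Psi).$$
So $\mu(\Psi)\le24\sigma^6d$, and (6.3) implies $\log\pi_0(e^{\tau\Psi})\le24\tau\sigma^6d$. Apply the variational formula for entropy and let $N\to\infty$. For every law $\mu'$ on $\mathbb R^d$, we obtain
$$\mu'(\Phi^2)\le48\sigma^6d+C\sigma^2\mathcal H(\mu'|\pi_0). \tag{6.4}$$

Finally, let $\mathcal H(\nu|\Pi)<\infty$. Give $(x,\zeta,v)$ the density $\frac{\mathrm d\nu}{\mathrm d\Pi}(x+\sigma\zeta,v)$ with respect to $\pi_0\otimes\mathcal N\otimes\mathcal N$. Then $(x+\sigma\zeta,v)\sim\nu$, and the triple has relative entropy $\mathcal H(\nu|\Pi)$. By the chain rule, $\mathcal H(\mathcal L(x)|\pi_0)\le\mathcal H(\nu|\Pi)$.

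Apply (F1) conditionally on $x$. This couples $(\zeta,v)$ with a standard Gaussian pair independent of $x$, at mean square cost at most $2\mathcal H(\nu|\Pi)$. By (4.9), $r(x+\sigma\zeta,v)$ is $C\sigma$-Lipschitz in $(\zeta,v)$. Hence
$$\|r\|_{L^2(\nu)}\le\|\Phi(x)\|+C\sigma\sqrt{\mathcal H(\nu|\Pi)},$$
and (6.4) finishes the proof. ∎

## 7 Proofs of Propositions 4.2 and 4.3: one-step error analysis

### 7.1 Proof of Proposition 4.2

We complete $G$ to a divergence-free field in $(z,\eta)$ and compare $Z+G$ with the flow of that field.

*Step 1: reductions.* Expand $\eta$ in an orthonormal basis and condition $G$ on finitely many coordinates. Then mollify in $(z,\eta)$ and subtract the mean in $\eta$. These operations at most double the constant in (4.10), and the approximations converge in $L^2$. We may thus assume that $\eta$ is standard Gaussian in $\mathbb R^N$ and that $G$ is smooth with bounded derivatives.

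The matrices $\nabla_\eta G^y$ and $\nabla_\eta G^v$ have $d$ rows. The Gaussian Poincaré inequality therefore gives, for each $z$,
$$\|G^y(z,\eta)\|\le C\rho^3\sqrt d,\qquad\|G^v(z,\eta)\|\le C\rho^2\sqrt d. \tag{7.1}$$
This is the first claim.

For the second, assume $\mathcal H(\nu|\Pi)<\infty$. By (F3), there is $s\le\rho^4$ such that
$$\mathcal I(\nu^s|\Pi)\le\rho^{-4}\mathcal H(\nu|\Pi),\qquad\mathcal W_2(\nu,\nu^s)\le\rho^2\sqrt{\mathcal H(\nu|\Pi)} .$$
The map $z\mapsto z+G(z,\eta)$ is $C$-Lipschitz, so we may replace $\nu$ by $\nu^s$. It then suffices to show, for $\nu$ with finite second moment and $\mathcal I=\mathcal I(\nu|\Pi)<\infty$, that
$$\mathcal W_2(\mathcal L(Z+G),\nu)\le C\rho^4(\sqrt d+\sqrt{\mathcal I}). \tag{7.2}$$

*Step 2: a divergence-free field.* Let $\eta'$ be an independent copy of $\eta$, and define the $2d\times N$ matrix
$$Q(z,\eta)=\int_0^1\mathbb E_{\eta'}(\nabla_\eta G)\big(z,t\eta+\sqrt{1-t^2}\,\eta'\big)\,\mathrm dt .$$
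By Mehler's formula, $Q=\nabla_\eta\mathsf N^{-1}G$, where $\mathsf N=\eta\cdot\nabla_\eta-\Delta_\eta$. Consequently
$$G_i=\sum_a(\eta_a-\partial_{\eta_a})Q_{ia}.$$
The map $G\mapsto Q$ commutes with $z$-derivatives and is a contraction on centered functions in $L^2(\eta)$. The operator norm of $Q$ is at most $C\rho^2$.

Let $x$ stand for either block $y$ or $v$. In the next formulas, $i$ and $j$ range over that block. Write $\Pi\propto e^{-H}$, and put
$$S=\nabla_x\log\frac{\mathrm d\nu}{\mathrm d\Pi},\qquad\Theta_a=\sum_i(\partial_iH-\partial_i)Q_{ia},\qquad J^x_a=\Theta_a-\sum_iS_iQ_{ia}.$$
Integration by parts under $\nu$ shows that, for test functions $\varphi$,
$$\mathbb E[\varphi J_a^x]=\mathbb E\sum_iQ_{ia}\partial_i\varphi. \tag{7.3}$$

The matrix $Q$ has bounded derivatives, and $\Theta$ and $\nabla\Theta$ grow at most linearly. We may therefore integrate by parts twice to get
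$$\|\Theta\|^2=\mathbb E\sum_{i,a}\Theta_aS_iQ_{ia}+\mathbb E\sum_{i,j,a}\big(Q_{ia}\,\partial_{ij}H\,Q_{ja}+\partial_jQ_{ia}\,\partial_iQ_{ja}+Q_{ia}S_j\,\partial_iQ_{ja}\big).$$
By (4.10), $G^x$ is $C\rho^2$-Lipschitz in $x$ for both choices of the block. For fixed $z$, the contraction property thus gives
$$\mathbb E_\eta\Big(\sum_{i,a}Q_{ia}^2+\sum_{i,j,a}(\partial_iQ_{ja})^2\Big)\le C\rho^4d,\qquad\mathbb E_\eta\sum_{i,a}\Big(\sum_jS_j\partial_iQ_{ja}\Big)^2\le C\rho^4|S|^2 .$$
Since $\nabla^2H$ has operator norm at most $2$, we obtain
$$\|\Theta\|^2\le C\rho^2\sqrt{\mathcal I}\,\|\Theta\|+C\rho^4(d+\sqrt{d\,\mathcal I}).$$
Hence
$$\|J^y\|+\|J^v\|\le C\rho^2(\sqrt d+\sqrt{\mathcal I}). \tag{7.4}$$

Gaussian integration by parts and (7.3) give, with $i$ now running over both blocks,
$$\mathbb E[\nabla_z\varphi\cdot G]=\mathbb E\sum_{i,a}Q_{ia}\,\partial_{z_i}\partial_{\eta_a}\varphi=\mathbb E[\nabla_\eta\varphi\cdot(J^y+J^v)].$$
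So the field $(G,-J^y-J^v)$ satisfies the hypothesis of (F5) for the law of $(Z,\eta)$.

*Step 3: the flow.* Let $(z_t,\eta_t)$ be the process given by (F5). Then $z_1\sim\nu$, and
$$z_1-z_0-G(z_0,\eta_0)=\int_0^1\big(G(z_t,\eta_t)-G(z_0,\eta_0)\big)\,\mathrm dt .$$
All time marginals agree. By (4.10), the $L^2$-norm of the right side is therefore at most
$$C\rho\big(\|G^y\|+\rho\|G^v\|+\rho\|J^y+J^v\|\big).$$
Now (7.1) and (7.4) give (7.2). ∎

### 7.2 Proof of Proposition 4.3

Take $Z_0\sim\Pi$ and construct the control recursively. Suppose it is defined up to $t_n$, and relabel $[t_n,t_{n+1}]$ as $[0,h]$.

*Step 1: the control and an auxiliary step.* Using fresh randomness at time $0$, realize a copy of $(\bar Z_n,\bar X_n)$ such that $\Delta=\bar Z_n-\chi(Z_0)$ satisfies $\mathbb E|\Delta|_*^2=D_n^2$. On $[0,h)$ use the constant control
$$u=2\Delta^y+(2-\gamma)\Delta^v .$$
This gives the first line of (3.4). Advance the copy by (1.2), using the Brownian motion of (3.1) and an independent $\zeta\sim\mathcal N$. Define
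$$X^\sharp=T(Y_h,\zeta),\qquad Z^\sharp=A_h\chi(Z_0)+\xi_{n+1}+\int_0^hk(s)u\,\mathrm ds-hk(0)\nabla U(X^\sharp).$$
Variation of constants in (3.1) shows that $Z^\sharp=Z_h+F$, where
$$F=A_h\Lambda(Z_0)+\int_{[0,h)}k(s)g(Y_{h-s})\,\omega(\mathrm ds)+hk(0)\big(g(Y_h)-\nabla U(X^\sharp)\big). \tag{7.5}$$

*Step 2: consistency.* We claim that
$$\mathcal W_2\big(\mathcal L(Z^\sharp),\mathcal L(\chi(Z_h))\big)\le Ch\mathcal E_n. \tag{7.6}$$
Define $B$ from the reversed path through (4.5), so that $Z_{h-s}=\hat Z_s(Z_h,B)$. Then $F$ is a deterministic function of $(Z_h,B,\zeta)$. It satisfies (4.10), by (4.8), (4.9), $\ell\le\rho$ and $h\sigma=\rho^2$.

Under the stationary path law, $B$ is a Brownian motion independent of $Z_h$. Under the controlled law, the chain rule and (F2) therefore provide a Brownian motion $B'$, independent of $Z_h$, with $\mathbb E|B-B'|^2\le2\mathcal H_n$. We take $(Z_h,B,B')$ independent of $\zeta$. Replacing $B$ by $B'$ changes $F$ by at most $Ch\sigma\sqrt{\mathcal H_n}$ in $L^2$.

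By (4.6),
$$F(z,B',\zeta)=\Lambda(z)+hr(z)+hk(0)\beta(y)+G(z,B',\zeta),$$
where $G$ is centered for each $z$ and satisfies (4.10). At $z=Z_h$, the two middle terms have norm at most $Ch\mathcal E_n$, by Proposition 4.1, Lemma 4.1 and (3.2).

It remains to treat $\chi(Z_h)+G$. By (4.9) and (7.1), it differs from $\chi(Z_h+G)$ by at most $C\rho^4\sqrt d$ in $L^2$. Since $\chi$ is $C$-Lipschitz and $\rho^4\le h\sigma^3$, Proposition 4.2 proves (7.6).

*Step 3: the evaluation point.* Put $\mathfrak m=\sqrt d+\sqrt{\kappa\mathcal H_n}$, so that $\sigma^3\mathfrak m\le\mathcal E_n$. By (3.2), (F1) and Lemma 4.1,
$$\|g(Y_t)\|+\|V_t\|\le C\mathfrak m\qquad(0\le t\le h).$$
Together with (4.8), this shows that $P_sg(Z_0)$ for $s\le\ell$ and $g(Y_{h-s})$ for $s\le h$ all lie within $C\ell\mathfrak m$ of $g(Y_h)$ in $L^2$.

By (7.5), $F^y$ is a linear combination of these vectors whose weights have total variation at most $C\ell^2$. By (4.3) and (4.4), the total weight is $\int wK\,\mathrm d\omega$. Lemma 4.2 therefore gives
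$$\big\|F^y-\tfrac{h^2}{12}g(Y_h)\big\|\le C\ell^3\mathfrak m\le C\mathcal E_n. \tag{7.7}$$

Next write $\bar X_n-Y_h=(\bar X_n-\bar Y_n)+\Delta^y+\Lambda^y(Z_0)+(Y_0-Y_h)$. With part 2 of Lemma 4.1, this yields
$$\|\nabla U(\bar X_n)-g(Y_h)\|\le\sigma^{-2}R_n+D_n+C\sigma\mathfrak m. \tag{7.8}$$

The choice $\theta=\sigma^2+h^2/12$ gives the identity
$$\bar X_{n+1}-X^\sharp=\Delta^y+K(h)\Delta^v-\int_0^hK(s)u\,\mathrm ds+\big(F^y-\tfrac{h^2}{12}g(Y_h)\big)+\theta\big(g(Y_h)-\nabla U(\bar X_n)\big).$$
Since $\theta\le2\sigma^2$, (7.7) and (7.8) imply
$$\|\bar X_{n+1}-X^\sharp-\Delta^y\|\le C(\sigma D_n+R_n+\mathcal E_n). \tag{7.9}$$
Inequality (7.8) also gives the third line of (3.4):
$$R_{n+1}\le2\sigma^4\|\nabla U(\bar X_n)\|+\sigma^3\sqrt d\le\sigma(D_n+R_n)+C\mathcal E_n .$$

*Step 4: contraction.* Let $f=\nabla U(X^\sharp+\Delta^y)-\nabla U(X^\sharp)$, so that $|f|\le|\Delta^y|$. By (2.1) and (7.9),
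$$\bar Z_{n+1}-Z^\sharp=\Delta+h\big(\Delta^v,\,-2\Delta^y-2\Delta^v-f\big)+e,\qquad\|e\|\le Ch(\sigma D_n+R_n+\mathcal E_n).$$
Put $p=\Delta^y$ and $q=\Delta^y+\Delta^v$. The squared $*$-norm of the leading part is
$$|p+h(q-p)|^2+|q-h(p+q+f)|^2\le(1-h+Ch^2)(|p|^2+|q|^2).$$
The triangle inequality and (7.6) give
$$D_{n+1}\le(1-h/2+Ch\sigma)D_n+Ch(R_n+\mathcal E_n).$$
For small $c_0$, this is the second line of (3.4).

*Step 5: the output.* If $Y$ has the position marginal of $\Pi$, then $\pi_0$ is the mixture of the laws $\pi_0^Y$. Part 3 of Lemma 4.1 thus gives $\mathcal W_2(\mathcal L(T(Y,\zeta)),\pi_0)\le\sigma^3\sqrt{2d}$. Since $T$ is $2$-Lipschitz in $y$, (F1) and (3.2) yield
$$\mathcal W_2(\mathcal L(X^\sharp),\pi_0)\le\sigma^3\sqrt{2d}+C\sqrt{\kappa\mathcal H_n}.$$
Combining this with (7.9) proves (4.11). ∎

## 8 Sharpness for linear Ornstein–Uhlenbeck dynamics

**Proposition 8.1.** *Let $U(x)=|x|^2/2$ and $\sigma=C_0h\log^2(1/h)$. For $h\le h_0(\gamma)$, every $d$ and every initial law with finite second moment,*
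$$\limsup_{n\to\infty}\mathcal W_2(\mathcal L(\bar X_n),\pi_0)\ge\frac{\sqrt d\,h\sigma^2}{5\gamma}.$$

**Proof.** We drop the bars. By Theorem 5.1 and (1.2), all second moments are bounded in $n$. Along a common subsequence, let $[P,Q]$ denote the limit of the Cesàro means of $d^{-1}\mathbb E\langle P_n,Q_n\rangle$. Put
$$a=\psi(h),\qquad V^-=V+hX,\qquad s=[X,X],\qquad p=[X,V+\tfrac h2X].$$
Theorem 5.1 gives $s=\mathcal O(1)$. The scheme satisfies
$$V^-_{n+1}=aV_n+\xi^v_{n+1},\qquad\gamma Y_{n+1}+V^-_{n+1}=\gamma Y_n+V_n+\sqrt{2\gamma}\,(W_{t_{n+1}}-W_{t_n}).$$
Squaring and averaging these relations gives
$$[V,V]=1-\frac{2hp}{1-a^2},\qquad[X,Y]=1-\frac p\gamma .$$
Also $[Y,V^-]=a[Y,V]+aK(h)[V,V]+\gamma K(h)^2$. Substituting the last display, we get
$$[Y,V^-]=\frac1\gamma-\frac{ah}{1-a}-\frac{ahp}{\gamma(1+a)}=\frac h2-\frac{\gamma h^2}{12}+\mathcal O(h^4+h|p|).$$

Multiply the second line of (1.2) by $V^-_{n+1}$ and average:
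$$p+\tfrac h2s=[Y,V^-]-\theta a\big(p-\tfrac h2s\big). \tag{8.1}$$
Thus $p$ and $[V,V]$ are $\mathcal O(1)$, and the averaged value of $d^{-1}\|X_{n+1}-X_n\|^2$ is $\mathcal O(\sigma^2)$. Multiplying the same line by $X_{n+1}$ then gives
$$(1+\theta)s=1+\sigma^2-p/\gamma+\mathcal O(\sigma^4). \tag{8.2}$$

Write $s=1+s_1$ and $p=-\gamma h^2/12+p_1$. Since $h^2\ll\sigma^2\ll h$ as $h\to0$, (8.1) and (8.2) become
$$(1+\mathcal O(h))p_1=\mathcal O(h)s_1+(1+o(1))\frac{h\sigma^2}2,\qquad(1+\theta)s_1=-\frac{p_1}\gamma+o(h\sigma^2).$$
Hence $s_1=-(1+o(1))h\sigma^2/(2\gamma)$. The claim follows from $\mathcal W_2(\mathcal L(X_n),\pi_0)\ge\sqrt d-\|X_n\|$ and $\liminf_n\|X_n\|^2\le sd$. ∎

## 9 Conclusion

Shifting and perturbing the evaluation point of UBU gives a method with one gradient and two Gaussians per iteration whose uniform-in-time $\mathcal W_2$-error is $\widetilde{\mathcal O}(d^{1/2}h^3)$. The bound needs only a Lipschitz gradient and a log-Sobolev inequality, holds for every friction, and is sharp for the scheme in $d$ and $h$ up to logarithms.

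The constant $C_0$ is large and has not been optimized, and no numerical experiments are reported. Practical choices of $\sigma$, the removal of the logarithms and the optimal dependence on $\kappa$ remain open.
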